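# Number of Sign Measurements for a Known List of Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder knows the $k$ non-zero values of a vector in $\mathbb R^n$, but not their positions. We determine how many noisy $\pm1$ measurements it needs. For every list of values whose gaps are at least the noise level, the union bound gives the right number up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(\log n)$. Random signs attain this number, and no sign matrix does better. We also find the worst case over all lists, which is $2k/3$ in the linear sparsity regime. The converse rests on an entropy form of the inverse Littlewood–Offord theorem that holds at all scales.

## I. Introduction

Consider the model
$$y=Ax+z,\qquad A\in\{\pm1\}^{m\times n},\quad z\sim\mathcal N(0,\sigma^2I).$$
Fix a list $\bar\alpha$ of $k\le n$ non-zero real amplitudes, with repetitions allowed. Let $\mathcal X$ be the set of vectors whose non-zero entries form this list in some order, and assume $|\mathcal X|\ge2$. The signal $x$ is uniform on $\mathcal X$, and the decoder knows $A$ and $\bar\alpha$. Throughout, **any two unequal entries of $x$, zeros included, differ by at least $\sigma>0$.** There are two recovery criteria:

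- **Signal recovery:** the decoder must output $x$.
- **Support recovery:** it must output the positions of the non-zero entries.

Tune, Bhaskaran and Hanly [1] formulate their converse for given amplitudes. For *Bernoulli* matrices, whose entries are independent uniform signs, they use the binary adder channel to obtain
$$m\ge \frac{2k\log(n/k)}{\log(\pi ek/2)}.\tag{1}$$
The amplitudes do not appear in (1). We ask how the true number of measurements depends on the list, and which list is hardest.

**Definition I.1.** For a uniform $a\in\{\pm1\}^n$, put
$$R(v)=-\log\mathbb E\,e^{-\langle a,v\rangle^2/8\sigma^2},\qquad Z(m)=\sum_{x'\in\mathcal X\setminus\{x\}}e^{-mR(x'-x)}.$$
By symmetry $Z$ does not depend on $x$. The *cut-off number* $m_0\ge 0$ is the real solution of $Z(m_0)=1$.

In Section II we show that Bernoulli matrices recover the signal just above $m_0$. In Section III we show that every sign matrix fails below $(1-\varepsilon)m_0-C_\varepsilon\log n$. Thus $m_0$ is the sharp threshold whenever $m_0/\log n\to\infty$, whatever the sparsity regime, the number of different amplitudes, or the arithmetic relations among them.

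The same sections show that the worst-case thresholds, over all lists and over lists of distinct amplitudes, are
$$W=\frac{2k}{\log k}\max\Big\{\log\frac nk,\ \frac13\log n\Big\},\qquad W_{\rm dist}=\frac{2k\log n}{3\log k}.$$
For Bernoulli matrices these are also the worst-case thresholds for support recovery. Equal amplitudes are hardest when $k\le n^{2/3}$, and arithmetic progressions are hardest when $k\ge n^{2/3}$.

Logarithms are natural, and $c,C$ denote positive absolute constants. Unless stated otherwise we rescale so that $\sigma^2=1/2\pi$. A set is *$\delta$-separated* if its points are at least $\delta$ apart.

## II. Achievability

In this section $A$ is Bernoulli, and the decoder minimizes $\|y-Ax'\|$ over $x'\in\mathcal X$.

**Theorem II.1.** For every $x\in\mathcal X$ and $m\ge m_0$, the error probability is at most $Z(m)\le e^{-c(m-m_0)}$.

**Theorem II.2.** Fix $\varepsilon>0$ and let $k\to\infty$. If $m\ge(1+\varepsilon)W$, the error probability tends to zero, uniformly in $n\ge k$, the list and the noise level. If the amplitudes are distinct, $m\ge(1+\varepsilon)W_{\rm dist}$ suffices.

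**Remark II.3.** In [1] the amplitudes are taken to be distinct as a notational convenience. Theorem II.2 shows that this choice matters. For distinct known amplitudes at our noise level, (1) fails when $n\ge k^{3/2+\delta}$, by a factor approaching $3$ as $\log n/\log k\to\infty$. The adder channel describes equal magnitudes.

### A. Proof of Achievability

Call $v\neq0$ *admissible* if its non-zero entries have magnitude at least $\sigma$. Differences of distinct members of $\mathcal X$ are admissible.

**Lemma II.4.** If $v$ is admissible with $j$ non-zero entries, then $R(v)\ge\frac12\log j-C$ and $R(v)\ge c\log(2j)$.

*Proof.* By Erdős's theorem [2], $\langle a,v\rangle$ lies in any open interval of length $2\sigma$ with probability at most $j^{-1/2}$. Summing over intervals gives the first bound. Also $|\langle a,v\rangle|\ge\sigma$ with probability at least $1/2$, so $R(v)\ge c$. The second bound follows. ∎

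*Proof of Theorem II.1.* Given $A$, the vector $x'$ fits at least as well as $x$ with probability at most $\exp(-\|A(x'-x)\|^2/8\sigma^2)$. Average over $A$, sum over $x'$, and use $R\ge c$. ∎

To go further we must describe the vectors with a given value of $R$. We do so with a family of reference densities.

**Definition II.5.** A *model* $\mathcal T$ consists of a scale $s_0>0$ and $r\ge0$ *generators* $(g_i,s_i)$, with values $g_i\in\mathbb R$ and scales $s_i>0$. Put
$$q(\xi)=\frac1{s_0s_1\cdots s_r}\sum_{X\in\mathbb Z^r}\exp\Big(-\pi\frac{(\xi-\sum_iX_ig_i)^2}{s_0^2}-\pi\sum_i\frac{X_i^2}{s_i^2}\Big),$$
$$Q=q\Big/\!\int q,\qquad f=q/q(0),\qquad \varphi=-\log f .$$

The next two lemmas are proved in the Appendix.

**Lemma II.6.** If $s_0\ge1$, then:

1. $\varphi$ is even and $0\le\varphi(\xi)\le\pi\xi^2$.
2. $\varphi(\xi+\zeta)+\varphi(\xi-\zeta)\le2\varphi(\xi)+2\varphi(\zeta)$.
3. The sum of $f$ over any $\delta$-separated set, $\delta\le1$, is at most $3/(\delta Q(0))$.

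In particular, with independent uniform signs $a_i$,
$$\varphi(\xi+\zeta)\le2\varphi(\xi)+2\varphi(\zeta),\qquad \mathbb E\,\varphi\Big(\sum_ia_i\xi_i\Big)\le\sum_i\varphi(\xi_i).\tag{2}$$

**Lemma II.7 (Inverse theorem).** For every $\eta>0$ there is $K$ with the following property. If $v$ is admissible with $j$ non-zero entries and $R=R(v)$, then there are a set $E$ of at most $KR$ indices and a model such that
$$-\log Q(0)\le(1+\eta)R,\qquad \sum_{i\notin E}\varphi(v_i)\le\eta R .$$
The model has at most $7R$ generators, their values are entries of $v$, and all scales are powers of two in $[1,Kj]$.

By (2), after deleting $E$, a noisy measurement of $v$ has cross-entropy at most $(1+2\eta)R+O(1)$ with respect to $Q$. Moreover, $Q$ has a short description. We first use this for counting.

**Lemma II.8.** Fix $x\in\mathcal X$ and $0<t\le2\log k$. There is a family of $e^{o(k)}$ sets $D\subset\mathbb R$ such that:

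1. If $x'\in\mathcal X\setminus\{x\}$ and $R(x'-x)\le t$, then one set $D$ contains all but $o(k/\log^2k)$ entries of $x'-x$.
2. Every $\sigma$-separated subset of any $D$ has at most $1+k^{-1/2+o(1)}e^t$ points.

The error terms depend only on $k$.

*Proof.* The entries of the vectors $x'-x$ take at most $(k+1)^2$ values, so Lemma II.7 produces $e^{O_\eta(\log^2k)}$ models. For each, take $D=\{\varphi\le\delta\}$ with $\delta=(\log k)^4/k$. At most $Kt+\eta t/\delta$ entries lie outside $D$.

Let $D'\subset D$ be $\sigma$-separated with $N$ points, and let $h$ be the largest power of two with $h^2\delta\le1$. By (2), every sum of $h$ elements of $D'$ has $\varphi\le1$. Raising the summands one step at a time gives $h(N-1)+1$ such sums that are $\sigma$-separated. Lemma II.6 yields $h(N-1)\le Ce^{(1+\eta)t}$. Now let $\eta\to0$ sufficiently slowly. ∎

*Proof of Theorem II.2.* For $x'\ne x$, the sets
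$$P=\{i:x_i\ne0,\ x_i\ne x_i'\},\qquad P'=\{i:x'_i\ne0,\ x'_i\ne x_i\}$$
have the same size $d$. Given these sets, $x'$ is determined by its entries on $P'$, for which there are at most $k^d$ choices.

If $R(x'-x)\le t\le 2\log k$, we can instead specify the set $D$, the exceptional positions and their values, and then the other entries, each of which lies in $x_i+D$. Hence for all $t>0$ the number $N(P,P',t)$ of such $x'$ with $R(x'-x)\le t$ satisfies
$$\log N(P,P',t)\le d\,\kappa(t)+o(k\log k),\tag{3}$$
where $\kappa(t)=\min\{\log k,\ (t-\tfrac12\log k)_+\}\le\tfrac23t$.

Let $M$ be $W$ or $W_{\rm dist}$, as appropriate, so that $M\ge W_{\rm dist}\ge 2k/3$. At most $kn^{2k/\log^2k}=e^{o(M)}$ vectors have $d\le k/\log^2k$. Each contributes at most $e^{-cm}$ to $Z(m)$, so their total is $o(1)$.

The remaining vectors have $R\ge(\frac12-o(1))\log k$ by Lemma II.4. Let $N(t)$ count those with $R\le t$. It suffices to show, uniformly for $t$ in this range, that
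$$\log N(t)\le(1+o(1))Mt,\tag{4}$$
since the sum of $N(t)e^{-m(t-1)}$ over integers $t$ then tends to zero.

*General lists.* There are at most $2^k(en/k)^k$ pairs $(P,P')$, so
$$\log N(t)\le k\log(n/k)+k\kappa(t)+o(k\log k).$$
The piecewise linear function $k\log(n/k)+k\kappa(t)$ is at most $Wt$ at its two corners, $t=\frac12\log k$ and $t=\frac32\log k$. It is constant on either side of them. This gives (4).

*Distinct amplitudes.* Let $d'$ count the elements of $P'$ outside the support of $x$. There are $e^{o(M\log k)}$ pairs with $d'\le k/\log^2k$. By (3), they contribute at most $\exp(\frac23kt+o(M\log k))$ to $N(t)$.

If $d'>k/\log^2k$, then $x'-x$ has $d'$ entries that are $\sigma$-separated. Lemma II.8 then forces $t\ge(\frac32-o(1))\log k$, and for such $t$ we have $\log|\mathcal X|\le k\log n\le(1+o(1))Mt$. This proves (4). ∎

## III. Converse on the Number of Measurements

We now allow an arbitrary sign matrix, which may depend on the list and the noise level.

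**Theorem III.1.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that if
$$m\le(1-\varepsilon)m_0-C_\varepsilon\log n,$$
then for every $A\in\{\pm1\}^{m\times n}$, every decoder recovers $x$ with probability at most $\varepsilon$.

The idea is to find about $e^{m_0t}$ competing signals that share one model. A genie tells the decoder that the signal is among them, after which each measurement carries only about $t$ nats.

*Proof.* Put $\eta=\varepsilon^2/20$. The hypothesis implies $m_0\ge C_\varepsilon\log n$, and we take $C_\varepsilon$ large.

*Step 1: the competing signals.* Fix $x^0\in\mathcal X$. Since $Z(m_0)=1$, there is an integer $t\ge1$ for which the vectors $v\in\mathcal X-x^0$ with $t-1<R(v)\le t$ contribute at least $2^{-t}$ to $Z(m_0)$. Their number is at least $2^{-t}e^{m_0\max\{t-1,c\}}$.

By Lemma II.4, each has at most $J=\lceil e^{t/c}\rceil$ non-zero entries, so their number is also at most $(n^2+1)^J$. Comparing the two bounds shows that $t$ exceeds any prescribed constant once $C_\varepsilon$ is large.

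Apply Lemma II.7 to these vectors. There are at most $n^{K't}$ possible triples $(\mathcal T,E,v_E)$, where $K'$ depends only on $\eta$. One triple is therefore shared by a set $\mathcal C$ with
$$\log|\mathcal C|\ge m_0(t-1)-t-K't\log n\ge(1-\eta)m_0t.$$
For $v\in\mathcal C$, let $u$ be $v$ with its entries on $E$ replaced by zero, and write $u(S)=\sum_{i\in S}u_i$. The common model satisfies
$$-\log Q(0)\le(1+\eta)t,\qquad \sum_i\varphi(u_i)\le\eta t.$$

*Step 2: the genie.* Draw $v$ uniformly from $\mathcal C$, and obtain $x$ by applying an independent uniform permutation to $x^0+v$. Then $x$ is uniform on $\mathcal X$. Reveal the permutation, so that the task is to find $v$ from a matrix with randomly permuted columns.

Let $S_\ell$ be the set of positions of the less frequent sign in row $\ell$, choosing $+$ in a tie. It is a uniform set of a fixed size $b_\ell\le n/2$. The entries of $v$ sum to zero, so the row applied to $v$ gives $\pm2v(S_\ell)$. After known terms are removed, the observations become
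$$Y_\ell=u(S_\ell)+z'_\ell/2,\qquad 1\le\ell\le m,$$
where $z'$ has the same law as $z$.

An unbalanced row gives $Y_\ell$ a drift that depends on $v$, and the genie supplies estimates of it. Put $L=\lfloor\log_2(n+1)\rfloor$. Independently choose uniformly random disjoint sets $B_0,\dots,B_{L-1}$ with $|B_i|=2^i$. Reveal these sets and the numbers $G_i$ obtained by rounding $u(B_i)$ to the nearest multiple of $1/J$. At most $J$ of the sums are non-zero, so the total rounding error is at most $1$.

Since $b_\ell\le2^L-1$, its binary expansion selects a union $S'_\ell$ of blocks, which is a uniform set of size $b_\ell$. Let $D_\ell$ be the sum of the corresponding $G_i$.

*Step 3: the information carried.* Suppose $S,S'$ are random sets of equal size whose joint law is permutation invariant. Match $S\setminus S'$ with $S'\setminus S$ at random. Given the unordered pairs, their orientations are independent and uniform. Thus (2) gives
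$$\mathbb E\,\varphi\big(u(S)-u(S')\big)\le2\sum_i\varphi(u_i)\le2\eta t.$$
Apply this to $(S_\ell,S'_\ell)$. Apply it also to $B_{i-1}$ and each half of a random bisection of $B_i$. With $G_{-1}=0$, and using $\varphi(\xi)\le\pi\xi^2$ for the noise and rounding errors, we obtain
$$\mathbb E\,\varphi(Y_\ell-D_\ell)\le4\eta t+C,\qquad \mathbb E\,\varphi(G_i-2G_{i-1})\le Ct.$$

Let $N=\sum_{g\in J^{-1}\mathbb Z}f(g)$. Lemma II.6 gives $0\le\log N\le Ct$. The function
$$Q^*(G,Y)=\prod_{i<L}\frac{f(G_i-2G_{i-1})}{N}\ \prod_{\ell\le m}Q(Y_\ell-D_\ell)$$
is a probability density on $(J^{-1}\mathbb Z)^L\times\mathbb R^m$ that does not depend on $v$. The true density $p_v$ of $(G,Y)$, given $v$, the permutation and the blocks, is at most $2^m$. Hence
$$\log(p_v/Q^*)\le m\big(\log2+(1+\eta)t\big)+\Xi\le(1-\varepsilon+2\eta)m_0t+\Xi,$$
where
$$\Xi=L\log N+\sum_i\varphi(G_i-2G_{i-1})+\sum_\ell\varphi(Y_\ell-D_\ell)\ge0.$$
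The estimates above give $\mathbb E\,\Xi\le Ct\log n+m(4\eta t+C)\le5\eta m_0t$.

*Step 4: the error probability.* Decoding regions are disjoint, so, as in [3], for every $\gamma$,
$$\Pr(\text{correct})\le\Pr\big(\log(p_v/Q^*)>\gamma\big)+e^\gamma/|\mathcal C|.$$
Take $\gamma=(1-2\eta)m_0t$. By Markov's inequality, the right side is at most $5\eta/(\varepsilon-4\eta)+e^{-\eta m_0t}\le\varepsilon$. ∎

**Remark III.2.** The logarithmic term cannot be removed. For the list $1,2,4,\dots,2^{n-1}$, transpositions alone give $m_0\ge\log_2\binom n2$. Yet $\lceil\log_2n\rceil$ rows with distinct columns recover $x$ when $\sigma$ is small.

We next show that Theorem II.2 is sharp, even for support recovery.

**Theorem III.3.** Fix $\varepsilon\in(0,1)$, and let $k\to\infty$ with $n>k$. If $m\le(1-\varepsilon)W_{\rm dist}$, there is a list of distinct amplitudes such that, even without noise:

1. For every sign matrix and every decoder, signal recovery has probability $o(1)$.
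2. For a Bernoulli matrix and every decoder, support recovery has probability $o(1)$.

If $m\le(1-\varepsilon)W$, the same holds for a list that may have repetitions.

*Proof.* We use integer lists. For fixed $A$, each coordinate of $Ax$ has variance at most $V=2\|x\|^2$. With probability at least $1-1/\log k$, the vector $Ax$ lies in a fixed ball of radius $\sqrt{mV\log k}$. This ball has at most $(CV\log k)^{m/2}$ integer points. Hence
$$\Pr(\text{signal recovered})\le\frac1{\log k}+\frac{(CV\log k)^{m/2}}{|\mathcal X|}.\tag{5}$$

If $W>W_{\rm dist}$, the all-ones list proves the last assertion. It has $V=2k$ and $|\mathcal X|\ge(n/k)^k$, and the support determines the signal.

For the first assertion, let $\bar\alpha^{(h)}$ consist of the non-zero members of $\{1-h,\dots,k+1-h\}$, where $1\le h\le k+1$. Here $V\le2k^3$ and $|\mathcal X|\ge(n/e)^k$, so (5) proves item 1 for every $h$. For item 2 we distinguish two cases, noting that extra rows only help.

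*Case 1: $W_{\rm dist}\ge(1+\varepsilon/2)\,2k/3$.* Increase $m$ to $\lfloor(1-\varepsilon/8)W_{\rm dist}\rfloor$, which is at least $(1+\varepsilon/4)\,2k/3$. By Theorem II.2 with $n=k$, a decoder that knows the support finds $x$ with probability $1-o(1)$. Item 2 thus follows from item 1.

*Case 2: $W_{\rm dist}<(1+\varepsilon/2)\,2k/3$.* Increase $m$ to $\lfloor(1-\varepsilon/2)\,2k/3\rfloor$. Reveal all zero positions except a random one, and discard their columns. On the remaining positions $x=w-h\mathbf 1$, where $w$ is a uniform permutation of $(1,\dots,k+1)$. The decoder must locate $h$ in $w$ from $(A,Aw)$.

Let $\mathcal F$ be the set of permutations $w'$ with $Aw'=Aw$. The count leading to (5) shows that, with probability $1-o(1)$,
$$|\mathcal F|\ge k^{k-3m/2-o(k)}=k^{(\varepsilon/2-o(1))k}.$$
Fix $0<\delta<\varepsilon/2$. Computing $R$ with $\sigma=1$, we have $\Pr(Av=0)\le e^{-mR(v)}$. By (3), the expected number of members of $\mathcal F$ agreeing with $w$ in at least $\delta k$ places is at most
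$$k^{o(k)}\max_{t\ge0}e^{(1-\delta)k\kappa(t)-mt}=k^{(\varepsilon/2-\delta+o(1))k}.$$
Since $\delta$ is arbitrary, a uniform $w'\in\mathcal F$ agrees with $w$ in $o(k)$ places on average. Choose $h$ so that they place $h$ in the same position with probability $o(1)$.

Given $(A,Aw)$, the permutations $w,w'$ are independent and identically distributed. The posterior law $(p_i)$ of the position of $h$ therefore satisfies $\mathbb E\sum_ip_i^2=o(1)$. Every decoder succeeds with probability at most $\mathbb E\max_ip_i=o(1)$. ∎

## IV. Related Work

The closest results concern pooled data, where each test reports how many items of each label lie in a pool. This corresponds to rationally independent amplitudes and vanishing noise. For a fixed number of labels in fixed proportions, El Alaoui et al. [4] evaluated the first moment, and Scarlett and Cevher [5] matched it with a genie-aided converse. Equal amplitudes give quantitative group testing, whose sublinear threshold is treated in [6], [7]. Theorem III.1 shows that the first moment is sharp for arbitrary lists. The genie of [5] reveals whole label classes, while ours must also account for arithmetic relations among the amplitudes.

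For Gaussian matrices, the multiple-access approach to support recovery is developed in [8], [9]. Amelunxen et al. [10, Section 9] study recovery of a vector from the list of its entries. They show that a natural convex program needs nearly $n$ Gaussian measurements when the entries are distinct. Theorem II.2 shows that exhaustive decoding needs at most $(2/3+o(1))n$ sign measurements. Ferber et al. [11] treat sign matrices and all sparse real vectors simultaneously, with no list given.

Inverse Littlewood–Offord theory was initiated by Tao and Vu [12]. Nguyen and Vu [13] obtained optimal forms for $R=O(\log n)$, and counting estimates like Lemma II.8, including the sumset argument, go back to them. Counting bounds beyond that range appear in [14]. Theorem III.1 needs the leading constant $1$ in Lemma II.7 for every $R$. Our proof starts from the Fourier bound of Halász [15] and uses the lattice inequalities of Regev and Stephens-Davidowitz [16].

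## V. Conclusion

For known amplitudes whose gaps are at least the noise level, the cut-off number is the threshold for signal recovery whenever it is much larger than $\log n$. Our decoder is exhaustive. For support recovery we have determined only the worst case, and a formula for each list remains open.

## Appendix

We prove Lemmas II.6 and II.7.

### A. Gaussians on lattices

For a lattice $\Lambda$ of any rank in a Euclidean space, put $\rho(S)=\sum_{w\in S}e^{-\pi\|w\|^2}$ and $f_\Lambda(\mathbf c)=\rho(\Lambda+\mathbf c)/\rho(\Lambda)$. Pairing $w$ with $-w$ gives $f_\Lambda(\mathbf c)\ge e^{-\pi\|\mathbf c\|^2}$, and Poisson summation gives $f_\Lambda\le1$. The following facts come from [16]. We include the short proof.

**Lemma A.1.**

1. $f_\Lambda(\mathbf b+\mathbf c)f_\Lambda(\mathbf b-\mathbf c)\ge f_\Lambda(\mathbf b)^2f_\Lambda(\mathbf c)^2$.
2. $f_M\le f_\Lambda$ for every sublattice $M\subset\Lambda$.
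3. $f_{L\Lambda}(L\mathbf c)\le f_\Lambda(\mathbf c)^{L^2}$ for every integer $L\ge1$.

*Proof.* For a coset $\omega\in\Lambda/2\Lambda$, put $h_\omega(\mathbf b)=\sum_{w\in\omega}e^{-\pi\|w+\mathbf b\|^2/2}$. The parallelogram law gives
$$\rho(\Lambda+\mathbf b)\rho(\Lambda+\mathbf c)=\sum_\omega h_\omega(\mathbf b+\mathbf c)h_\omega(\mathbf b-\mathbf c).$$
Apply Cauchy–Schwarz, and evaluate the sums of squares by the case $\mathbf c=0$. This proves item 1.

Item 1 implies $f_M(w+\mathbf c)+f_M(w-\mathbf c)\ge2f_M(w)f_M(\mathbf c)$. Summing over $w\in\Lambda/M$ gives item 2. Item 3 is item 2 for the diagonal in a product of $L^2$ copies of $\Lambda$. ∎

Associate with a model the lattice
$$\Lambda=\Big\{\Big(\sum_iX_ig_i/s_0,\ X_1/s_1,\dots,X_r/s_r\Big):X\in\mathbb Z^r\Big\}.$$
Then $f(\xi)=f_\Lambda(-\xi/s_0,0,\dots,0)$.

*Proof of Lemma II.6.* Items 1 and 2 follow from this representation. For item 3, $Q$ is a mixture of unimodal densities bounded by $1$. Each has sum at most $2+1/\delta$ over a $\delta$-separated set. ∎

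Let $L\mathcal T$ be the model with all scales, including $s_0$, multiplied by $L$. Lemma A.1 shows that *appending generators does not increase $\varphi$*. For integers $L\ge1$ we also have
$$\varphi_{L\mathcal T}\le\varphi_{\mathcal T}/L^2,\qquad \varphi_{\mathcal T}(g_i)\le\pi/s_i^2.\tag{6}$$
The second bound holds because the coset corresponding to $g_i$ contains a vector of length $1/s_i$.

Write $H(\mathcal T)=-\log q(0)$ and $\Theta_s(u)=\sum_{b\in\mathbb Z}e^{-\pi s^2(u+b)^2}$. Let $|u|_{\mathbb Z}$ be the distance from $u$ to the integers. Poisson summation gives
$$q(\xi)=\int_{\mathbb R}e^{-\pi s_0^2\theta^2}\prod_{i\ge1}\Theta_{s_i}(\theta g_i)\cos(2\pi\theta\xi)\,d\theta,\qquad\int q=\prod_{i\ge1}\Theta_{s_i}(0).\tag{7}$$

### B. Widening a model

**Lemma A.2.** If $s_0\ge1$ and $s_1,\dots,s_r\ge2^l$ for an integer $l\ge1$, then
$$H(2\mathcal T)\le H(\mathcal T)+\frac{H(\mathcal T)+r}{l}+\log2.$$

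*Proof.* For any lattice, summing over $w\in\frac12\Lambda/\Lambda$ and using Lemma A.1 gives
$$\frac{\rho(\Lambda/2)}{\rho(\Lambda)}=\sum_wf_\Lambda(w)\ge\sum_wf_{2\Lambda}(2w)=\frac{\rho(\Lambda)}{\rho(2\Lambda)}.$$
Now $H(2^t\mathcal T)$ is an affine function of $t$ minus $\log\rho(2^{-t}\Lambda)$, so it is concave on the integers. Hence
$$H(2\mathcal T)-H(\mathcal T)\le\frac{H(\mathcal T)-H(2^{-l}\mathcal T)}{l}.$$
By (7) and $\Theta_s\le\Theta_1(0)<e$ for $s\ge1$, we have $H(2^{-l}\mathcal T)\ge-l\log2-r$. ∎

**Lemma A.3.** Let $s$ exceed a sufficiently large absolute constant. Suppose that appending $(g,s)$ to $\mathcal T$ raises $H$ by less than $1/6$. Then $\varphi_{L\mathcal T}(g)\le100/s^2$ for every positive integer $L$ with $L^2\ge4\log s$.

*Proof.* Let $\nu_L$ have density proportional to $e^{-\pi L^2s_0^2\theta^2}\prod_i\Theta_{Ls_i}(\theta g_i)$, and put
$$p_L(u)=\mathbb E_{\nu_L}\Theta_{Ls}(\theta g+u).$$
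The hypothesis says that $p_1(0)>e^{-1/6}$.

Suppose $|u|_{\mathbb Z}\ge2/s$. For every $\xi$, one of $\xi,\xi+u$ is at least $1/s$ from the integers, so $\Theta_s(\xi)+\Theta_s(\xi+u)\le1.1$. Therefore
$$p_1(u)/p_1(0)\le1.1e^{1/6}-1<e^{-1}.$$

Let $\Pi$ project orthogonally to $(s_0,s_1g_1,\dots,s_rg_r,sg)$. Since $s_0>0$, the set
$$\Lambda'=\Pi\big(\{0\}\times s_1\mathbb Z\times\dots\times s_r\mathbb Z\times s\mathbb Z\big)$$
is a lattice. Expanding the theta functions and integrating over $\theta$ gives
$$p_L(u)/p_L(0)=f_{L\Lambda'}\big(L\,\Pi(0,\dots,0,su)\big).$$
Lemma A.1 now yields $p_L(u)\le1.1e^{-L^2}$ whenever $|u|_{\mathbb Z}\ge2/s$.

Finally, $Ls\,p_L$ is a probability density on $\mathbb R/\mathbb Z$, under which $\cos2\pi u$ has mean $e^{-\pi/(Ls)^2}f_{L\mathcal T}(g)$. Thus
$$1-f_{L\mathcal T}(g)\le8\pi^2/s^2+2.2\,Ls\,e^{-L^2}\le80/s^2,$$
which proves the claim for large $s$. ∎

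### C. Proof of Lemma II.7

We may assume $\eta\le1/42$, and it suffices to prove the lemma with $26\eta$ in place of $\eta$.

Choose an integer $b_0\ge0$ with $800\cdot4^{-b_0}\le\eta^2$. Then choose an integer $l_*$ so large that $s_*=2^{l_*}$ is large enough for Lemma A.3 and
$$7\log\Theta_{s_*}(0)\le\eta,\qquad\sum_{b>-b_0}\frac1{l_b}\le\eta,\quad\text{where } l_b=\max\{l_*,4^{b-2}\}.$$

*Step 1: a scale for each coordinate.* Put $\psi(\theta)=\pi\sum_i|\theta v_i|_{\mathbb Z}^2$. Since $|\cos\pi u|\le e^{-\pi|u|_{\mathbb Z}^2}$,
$$e^{-R}=\int e^{-\pi\theta^2}\prod_i\cos(\pi\theta v_i)\,d\theta\le\int e^{-\pi\theta^2-\psi(\theta)}d\theta=:e^{-R_1}.$$
Let $\mu$ have density $e^{R_1-\pi\theta^2-\psi(\theta)}$. Then $\mathbb E_\mu e^{\psi}=e^{R_1}$, so $\mathbb E_\mu\psi\le R$ by Jensen's inequality. For $i$ in the support of $v$, define
$$\lambda_i=\pi\,\mathbb E_\mu|\theta v_i|_{\mathbb Z}^2+R/j,$$
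so that $\sum_i\lambda_i\le2R$. Let $s_i$ be the largest number of the form $2^l$, $l\in\mathbb Z$, with $s_i^2\lambda_i\le\eta$. Put $E=\{i:s_i<s_*\}$. Then
$$|E|\le2s_*^2R/\eta,\qquad\sum_is_i^{-2}\le8R/\eta,\qquad s_i^2\le Cj.\tag{8}$$

Let $\mathcal T_0$ have $s_0=1$ and any $r$ of the generators $(v_i,s_i)$. By (7) and Jensen's inequality, with sums over these generators,
$$H(\mathcal T_0)\le R_1-\log\mathbb E_\mu e^{-\pi\sum s_i^2|\theta v_i|_{\mathbb Z}^2}\le R+\eta r.\tag{9}$$

*Step 2: the construction.* The empty model, with $s_0=1$ and no generators, has $H=0$ and $Q(0)=1$. It suffices if $E$ is the whole support.

Otherwise, define the *class* of a support index $i\notin E$ to be the least integer $b$ with $4^b\ge4\log s_i$. All classes are positive. By (8) and Lemma II.4, the largest class $B$ is $O(\log(2+R))$.

Start with the empty model. For $b=B,B-1,\dots,1-b_0$, do the following:

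- Examine the indices $i$ of class $b$ in turn. Append $(v_i,s_i)$ if this raises $H$ by at least $1/6$.
- Then double all scales of the current model.

Call the result $\mathcal T$. Its scales are powers of two in $[1,Kj]$ for a suitable $K$.

*Step 3: the coordinates fit the model.* An index $i$ of class $b$ is followed by $b+b_0$ doublings. If it was rejected when the model was $\mathcal T'$, then $\mathcal T$ is $2^{b+b_0}\mathcal T'$ with further generators. Lemma A.3 with $L=2^b$, followed by (6), gives
$$\varphi_{\mathcal T}(v_i)\le100\cdot4^{-b_0}s_i^{-2}.$$
For an accepted index, (6) gives the same bound. Summing and using (8), we obtain $\sum_{i\notin E}\varphi_{\mathcal T}(v_i)\le\eta R$.

*Step 4: few generators are accepted.* Suppose $r$ generators are accepted, and let $H^+\ge r/6$ be the total increase of $H$ at acceptances. For a model $\mathcal U$ and a list $\mathcal B$ of generators, put
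$$\Gamma(\mathcal B\mid\mathcal U)=H(\mathcal U\cup\mathcal B)-H(\mathcal U).$$
By Definition II.5, $e^{-\Gamma}$ is a positive combination of values of $f_{\mathcal U}$, whose coefficients and arguments depend only on $\mathcal B$. Hence (6) gives $\Gamma(\mathcal B\mid2\mathcal U)\le\Gamma(\mathcal B\mid\mathcal U)$.

During the construction, let $\mathcal U$ be the current model and let $\mathcal B$ list the generators still to be accepted, at their original scales. Add $\Gamma(\mathcal B\mid\mathcal U)$ to the increase of $H$ at acceptances so far. An acceptance leaves this sum unchanged, and a doubling does not increase it. It starts at $H(\mathcal T_0)$, where $\mathcal T_0$ has all the accepted generators, and ends at $H^+$. By (9),
$$r/6\le H^+\le R+\eta r.$$
Therefore $r\le7R$ and $H^+\le(1+7\eta)R$.

*Step 5: the doublings cost little.* At stage $b$, every generator present has scale at least $2^{l_b}$. By Lemma A.2, that doubling replaces $H+7R$ by at most $(1+1/l_b)(H+7R)+\log2$. Consequently
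$$H(\mathcal T)\le e^\eta(7R+H^++B+b_0)-7R\le(1+24\eta)R+2(B+b_0).$$
Also $\log\int q\le r\log\Theta_{s_*}(0)\le\eta R$. Since $B=O(\log(2+R))$, we obtain $-\log Q(0)\le(1+26\eta)R$ whenever $R$ exceeds a constant depending on $\eta$.

For smaller $R$, Lemma II.4 bounds $j$ by a constant depending on $\eta$, while $R\ge c$. In that case take $E$ to be the whole support, use the empty model, and enlarge $K$. ∎
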